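\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{alemma}{Lemma}
\renewcommand{\thealemma}{A.\arabic{alemma}}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\pP}{\mathbb P}
\newcommand{\eE}{\mathbb E}
\newcommand{\cS}{\mathcal S}
\newcommand{\one}{\mathbf 1}
\newcommand{\Alt}{\mathrm{Alt}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The value of identity information in weighted populations:\\ from relative entropy to max-divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Individuals are drawn with replacement from a finite or countably infinite population, with probability proportional to a weight. The learner sees the community and weight of each draw and recognises repeats, but does not know the total weight. Unit weights give the identity-based model of Pai, Karamchandani and Nair. We consider any question about the community shares that has finitely many answers, at positive shares separated from the wrong answers. On every fixed population, the optimal sample complexity as the error probability $\delta$ vanishes is given by Chernoff's formula with relative entropy replaced by max-divergence. When the population varies with $\delta$ at fixed shares, an explicit divergence interpolates between the two. One algorithm attains the resulting bound uniformly over all populations. The matching lower bound holds when the weights do not take too many distinct values, which a vanishing rounding of the weights always ensures. These results extend to adaptive sampling from several populations. For mode estimation with $K$ communities, margin $\Delta$ and any $\delta\le 0.1$, the sample complexity is determined by the missing mass. This holds up to constants, a factor-two rounding of the weights, and a term $\log K+\log\log(e/\Delta)$ added to $\log(1/\delta)$. In particular, identity gives a polynomial saving at fixed $\delta$ on infinite power-law populations.
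\end{abstract}
\maketitle

\section{Introduction}

Many samplers report more than a label. A survey drawn with probability proportional to size records the size of each unit. An exact sampler for a discrete posterior can evaluate the unnormalised mass of the state it returns, and a language model can report the probability of its response. In each case one can also tell when a draw repeats an earlier one. The usual sequential tests discard both kinds of information and count labels.

Pai, Karamchandani and Nair \cite{pai} asked what the recognition of repeats is worth. Their task is to find the largest community among $N$ equally likely individuals, with error probability at most $\delta$. Let $p_1>p_2$ be the two largest shares. Counting labels takes order $p_1(p_1-p_2)^{-2}\log(1/\delta)$ samples as $\delta\downarrow0$ \cite{shah,ppr}. They showed that about $\log(1/\delta)/\log(1+p_1-p_2)$ samples suffice with identities, and gave a nearly matching lower bound. A fixed budget counterpart appears in \cite{jain}.

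The analysis in \cite{pai} waits until every individual has been seen, and the gain fades in their experiments as $N$ grows. It is therefore unclear whether identity is a general statistical resource, or only a way to take a census of a small population.

We show that it is a general resource, provided that the sampling probabilities of the observed individuals are known up to a common factor. The mechanism is simple. A gambler who multiplies her wealth by $y_j$ whenever community $j$ is drawn gains at the rate $\sum_jp_j\log y_j$ \cite{kelly}. Her \emph{expected} wealth grows at the larger rate $\log\sum_jp_jy_j$. With identities and weights, she can compute the conditional expectation of her wealth given the set of distinct individuals seen. This is equally valid as evidence, and its growth rate rises from the first value to the second as that set fills up. Optimising over $y$ turns these two values into relative entropy and max-divergence.

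Conditioning on the distinct units of a sample goes back to Basu \cite{basu} and Pathak \cite{pathak}. Related point estimators that use revealed probabilities appear in \cite{heitzig,braams}, and Rao--Blackwellisation of e-variables is studied in \cite{deroos}. Our observation model is known as proportional sampling in work on estimating the total weight \cite{motwani,beretta,bhatt}. Its normalised version is used for property testing in \cite{onak}. The relative entropy theory of sequential identification is due to Chernoff \cite{chernoff} and to Garivier and Kaufmann \cite{gk}. Degenne and Serr\'e \cite{ds} recently expressed the optimal constant at a fixed instance of a general i.i.d.\ model as an abstract max--min value. Our formulas are explicit, and they allow the population to change with $\delta$.

The contributions are as follows.

(i) We find the first-order sample complexity of every finite-answer task at fixed, positive, separated shares. The upper bound is uniform over all populations (Theorem~\ref{thm:upper}). The lower bound needs a condition on the number of distinct weights (Theorem~\ref{thm:lower}). The condition holds for every fixed population, and in general after a vanishing rounding.

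(ii) On every fixed population, finite or infinite, the optimal rate is a max-divergence (Corollary~\ref{cor:fixed}). The rate $\log(1+p_1-p_2)$ of \cite{pai} is one instance of this law. The same replacement holds for bandit identification (Theorem~\ref{thm:boxes}).

(iii) For mode estimation at every $\delta\le0.1$ and every margin, the missing mass takes the place of the variance (Theorems~\ref{thm:modelower} and~\ref{thm:modeupper}). The bounds match up to constants, a factor-two rounding, and logarithmic terms added to $\log(1/\delta)$. For power-law weights, the exponent of the inverse margin lies strictly between $1$ and $2$.

\section{Problem formulation}

A \emph{population} $P$ is a finite or countably infinite set of individuals. Individual $i$ has a community $c_i\in\{1,\dots,K\}$ and a weight $w_i>0$, with $W=\sum_iw_i<\infty$. Put $\pi_i=w_i/W$, and let $p_j=\sum_{i:c_i=j}\pi_i$ be the \emph{share} of community $j$. Communities are nonempty, so $p$ lies in the open simplex $\cS$. The learner knows $K\ge2$, but neither $W$ nor the number of individuals.

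At time $t$ an individual $i_t$ is drawn from $\pi$, independently of the past. The learner sees its community, its weight, and which earlier samples were the same individual. No names are shown. We write $A_t=\{i_1,\dots,i_t\}$.

A \emph{task} is a finite family of at least two disjoint nonempty sets $\Theta_a\subset\cS$. Answer $a$ is correct when $p\in\Theta_a$. An algorithm, possibly randomised, stops at a time $\tau\ge1$ and outputs $\hat a$. It is \emph{$\delta$-PC} if $\pP(\tau<\infty,\hat a\ne a)\le\delta$ for every $a$ and every population with shares in $\Theta_a$. Let $\Alt(a)=\bigcup_{a'\ne a}\Theta_{a'}$. We call $p\in\Theta_a$ \emph{separated} if it is not in the closure of $\Alt(a)$, and then write $\Alt=\Alt(a)$. In mode estimation, $\Theta_a=\{q:q_a>q_b\text{ for all }b\neq a\}$, and every $p$ with a unique mode is separated.

Throughout, $L=\log(1/\delta)$, $kl$ is the binary relative entropy, and
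\[
\KL(p,q)=\sum_jp_j\log\frac{p_j}{q_j},\qquad D_\infty(p,q)=\max_j\log\frac{p_j}{q_j}.
\]

\begin{remark}\label{rem:both}
Neither identities nor weights help on their own. If weights are hidden, multiply those of community $j$ by $q_j/p_j$. If identities are hidden, replace each member of community $j$ by $n_j$ copies, where $q_j\propto n_jp_j$; such $q$ are dense in $\cS$. In both cases the new population has shares $q$, and the relative entropy per observation is at most $\KL(p,q)$. So the change of measure behind the identityless lower bound of \cite{shah} still applies.
\end{remark}

\section{Identification at high confidence}\label{sec:high}

We first define the divergence that governs the problem. Let $u(x)=1-e^{-x}$, $\psi(x)=\log(e^x-1)$ and
\[
g(\lambda,a)=\frac{u(\lambda)}{\lambda}\bigl[\psi(a\lambda)-\psi(\lambda)\bigr]=\int_1^a\frac{u(\lambda)}{u(r\lambda)}\,dr .
\]
For $t>0$, $y\in(0,\infty)^K$ and $q\in\cS$, set
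\begin{equation}\label{eq:D}
\Gamma_t(y)=\min_{s>0}\Bigl\{\sum_i\pi_i\,g(t\pi_i,sy_{c_i})-\log s\Bigr\},\qquad
D_t(P,q)=\sup_y\bigl\{\Gamma_t(y)-\log\ip qy\bigr\}.
\end{equation}
The minimum over $s$ accounts for the unknown total weight.

\begin{lemma}\label{lem:interp}
$D_t(P,q)$ is nondecreasing in $t$. It tends to $\KL(p,q)$ as $t\downarrow0$ and to $D_\infty(p,q)$ as $t\uparrow\infty$.
\end{lemma}

For separated $p$, define the characteristic time
\[
T^*(P,\delta)=\inf\Bigl\{t>0:\ t\inf_{q\in\Alt}D_t(P,q)\ge L\Bigr\}.
\]
Group individuals with the same community and the same weight into \emph{classes}. If class $k$ has $d_k$ members, each of probability $\pi_k$, let
\[
\Phi_t(P)=\sum_k\min\bigl\{d_k(t\pi_k)^2,\ 1+\log d_k\bigr\}.
\]

\begin{theorem}\label{thm:lower}
Let $p$ be separated, and let $(P_\delta)$ be populations with shares $p$ such that
\begin{equation}\label{eq:cond}
\Phi_L(P_\delta)=o(L)\quad\text{as }\delta\downarrow0 .
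\end{equation}
Then any $\delta$-PC algorithms, even if designed with knowledge of $P_\delta$, satisfy
\[
\liminf_{\delta\downarrow0}\ \eE_{P_\delta}[\tau]/T^*(P_\delta,\delta)\ge1 .
\]
\end{theorem}

Condition \eqref{eq:cond} prevents the exact weights from serving as names for an algorithm tailored to $P_\delta$. It is mild in the following sense.

\begin{lemma}\label{lem:round}
Condition \eqref{eq:cond} holds if $P_\delta$ does not depend on $\delta$, or if each $P_\delta$ has equal weights. Moreover, take any family $(P_\delta)$ with separated shares $p$. By changing each weight by a factor between $e^{-1/\sqrt L}$ and $e^{1/\sqrt L}$, one obtains a family $(P'_\delta)$ with shares $p$ that satisfies \eqref{eq:cond} and has $T^*(P'_\delta,\delta)/T^*(P_\delta,\delta)\to1$.
\end{lemma}

The proofs for this section are in \ref{app:high}.

\subsection{The RB-ID algorithm}

After $t$ samples, compute
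\[
\Lambda_t(y)=\inf_{z>0}\Bigl\{\sum_{i\in A_t}\psi(zy_{c_i}w_i)-t\log z\Bigr\},\qquad
Z_t(q)=\sup_y\bigl\{\Lambda_t(y)-\Lambda_t(\one)-t\log\ip qy\bigr\}.
\]
The \emph{Rao--Blackwellised Identification} (RB-ID) algorithm stops as soon as some answer $a$ satisfies
\[
\inf_{q\in\Alt(a)}Z_t(q)>L+\beta(t),\qquad \beta(t)=(K+5)\log(Kt),
\]
and outputs such an answer. It needs no prior, and uses identities only to decide whether a sample is new.

\subsection{Stopping rule interpretation}

Let $R_t(y)=\eE\bigl[\prod_{n\le t}y_{c_{i_n}}\,\big|\,A_t\bigr]$ be the gambler's conditional expected wealth. Its mean is $\ip py^t$. A large value of $R_t(y)/\ip qy^t$ is therefore evidence against the shares $q$.

\begin{lemma}\label{lem:rb}
$R_t(y)$ depends on the population only through the weights and communities of the individuals in $A_t$. Moreover,
\[
\bigl|\log R_t(y)-\Lambda_t(y)+\Lambda_t(\one)\bigr|\le1+\log(t+1).
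\]
\end{lemma}

The function $\Gamma_t$ describes the typical value of $t^{-1}\log R_t$. Before the first repeat, $Z_t(q)$ is exactly the classical likelihood ratio statistic $t\,\KL(\hat p,q)$, where $\hat p$ is the vector of empirical shares.

\subsection{Correctness and asymptotic optimality}

\begin{theorem}\label{thm:upper}
RB-ID is $\delta$-PC for every task and every $\delta\in(0,1)$. If $p$ is separated, then
\[
\limsup_{\delta\downarrow0}\ \sup_{P\text{ with shares }p}\ \eE_P[\tau]/T^*(P,\delta)\le1 .
\]
\end{theorem}

\begin{corollary}\label{cor:fixed}
On every fixed population with separated shares $p$, RB-ID satisfies
\[
\lim_{\delta\downarrow0}\frac{\eE[\tau]}{\log(1/\delta)}=\frac1{\inf_{q\in\Alt}D_\infty(p,q)},
\]
and no $\delta$-PC algorithms have a smaller lower limit. For mode estimation with $p_1>p_2\ge\dots\ge p_K$, the infimum equals $\log(1+p_1-p_2)$.
\end{corollary}

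The limit does not depend on the weights. It holds on infinite populations, where no census is possible.

\subsection{A variant for several populations}

Suppose there are $J$ disjoint populations $P^1,\dots,P^J$, called boxes, each with its own unknown total weight. At each step the learner chooses a box to sample. Tasks are now families of subsets of $\cS^J$, and separation is defined as before. Call an allocation $(t_h)$ of positive numbers \emph{feasible} if
\begin{equation}\label{eq:feas}
\inf_{q\in\Alt}\sum_ht_hD_{t_h}(P^h,q^h)\ge L .
\end{equation}
Let $T^*$ be the infimum of $\sum_ht_h$ over feasible allocations. For $\varepsilon\in(0,1)$, the algorithm RB-ID$(\varepsilon)$ has three stages.

\begin{enumerate}
\item Draw $2n$ pilot samples from each box, where $n=\lceil L^{3/4}\rceil$. In a given box, let $Q$ count the last $n$ samples that fall in $A_n$, and put $\zeta=Q/(n\sum_{i\in A_n}w_i)$. Define $\hat D_t$ by \eqref{eq:D}, with the sum replaced by $n^{-1}\sum_{l\le n}g(t\zeta w_{i_l},sy_{c_{i_l}})$ and with $g(0,a)=\log a$.
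\item Choose an answer whose set is nearest to the empirical shares. Find a positive integer allocation $(\hat t_h)$ of least sum that is feasible for $\hat D$ and this answer. If there is none, take $\hat t_h=1$. Put $\omega_h=(1-\varepsilon)\hat t_h/\sum_{h'}\hat t_{h'}+\varepsilon/J$.
\item Discard the pilot. At step $t$, sample the box whose count $N_h$ is furthest below $\omega_ht$. Once all counts are positive, stop and output $a$ when $\inf_{q\in\Alt(a)}\sum_hZ^h_{N_h}(q^h)>L+\sum_h\beta(N_h)$.
\end{enumerate}

\begin{theorem}\label{thm:boxes}
RB-ID$(\varepsilon)$ is $\delta$-PC. Let the boxes vary arbitrarily with $\delta$, with fixed separated shares. Then, as $\delta\downarrow0$:
\begin{enumerate}
\item[(a)] RB-ID$(\varepsilon)$ satisfies $\limsup\eE[\tau]/T^*\le1/(1-\varepsilon)$.
\item[(b)] If every box satisfies \eqref{eq:cond}, any $\delta$-PC algorithms satisfy $\liminf\eE[\tau]/T^*\ge1$.
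\item[(c)] If the boxes are fixed, $L/T^*\to\sup_\omega\inf_{q\in\Alt}\sum_h\omega_hD_\infty(p^h,q^h)$, where $\omega$ ranges over probability vectors.
\end{enumerate}
\end{theorem}

\section{Mode estimation at moderate confidence}\label{sec:mode}

Section~\ref{sec:high} keeps the shares fixed. We now return to a single population and allow any margin and any $\delta\le0.1$. Assume $p_1>p_2\ge\dots\ge p_K$, and put $\Delta_b=p_1-p_b$ and $\Delta=\Delta_2$. The \emph{missing mass} of community $j$ is
\[
M_j(t)=\sum_{i:c_i=j}\pi_ie^{-t\pi_i}.
\]
Let $H(P,\ell)$ be the least $t>0$ such that
\begin{equation}\label{eq:H}
t\Delta_b^2\ge\ell\,\bigl(M_1(t)+M_b(t)+\Delta_b\bigr)\qquad\text{for all }b\ne1 .
\end{equation}
Define $H_1(P,\ell)$ in the same way with $M_b$ omitted. The identityless analogue of \eqref{eq:H} has $p_1+p_b$ in the bracket. Call $P$ \emph{dyadic} if any two distinct weights in the same community differ by a factor of at least two.

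\begin{theorem}\label{thm:modelower}
Let $\delta\le0.1$. Every $\delta$-PC mode estimation algorithm has $\eE_P[\tau]\ge H_1(P,L)/2600$. If $P$ is dyadic, then $\eE_P[\tau]\ge H(P,L)/2600$. Every population can be made dyadic while keeping its shares, and changing each weight and $H$ by a factor of at most two.
\end{theorem}

\subsection{The SW-ME algorithm}

Let $S_j(t)$ be the total weight of the members of community $j$ in $A_t$. For communities $a\ne b$, define
\[
X^{a,b}_t=\begin{cases}
\dfrac{S_a(t-1)-S_b(t-1)}{S_a(t-1)+S_b(t-1)}&\text{if $i_t$ is a repeat from community $a$ or $b$},\\[2mm]
\one\{c_{i_t}=a\}-\one\{c_{i_t}=b\}&\text{otherwise.}
\end{cases}
\]
The first case has conditional probability $(S_a(t-1)+S_b(t-1))/W$. Hence $X_t^{a,b}\in[-1,1]$ has conditional mean $p_a-p_b$ given the past, although it does not involve $W$. This is in the spirit of the ordered estimator of Raj \cite{raj}. We bet on it as in \cite{wsr}: for $k\ge0$, let
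\[
Y_{a,b}(k)=\max_{1\le j\le k+1}\ \prod_{2^k<t\le2^{k+1}}\bigl(1+2^{-j}X_t^{a,b}\bigr).
\]
The \emph{Seen-Weight Mode Estimation} (SW-ME) algorithm stops at time $2^{k+1}$ and outputs $a$ if $Y_{a,b}(k)\ge K(k+2)^3/\delta$ for all $b\ne a$.

\subsection{Correctness and near optimality}

\begin{theorem}\label{thm:modeupper}
SW-ME is $\delta$-PC. There is an absolute constant $C$ such that, for all $K$, all $\delta\le0.1$ and all populations with a unique mode,
\[
\eE_P[\tau]\le C\,H\bigl(P,\ L+\log K+\log\log(e/\Delta)\bigr).
\]
\end{theorem}

Note that $H(P,c\ell)\le cH(P,\ell)$ for $c\ge1$. An iterated logarithm is known to be necessary in identityless testing \cite{farrell}. We do not claim that the two added terms are optimal here. Both theorems are proved in \ref{app:mode}.

\section{Examples}

\emph{Power laws.} Fix $K$ and $\alpha\in(0,1)$. Suppose that in each community the $n$th largest probability is within constant factors of $n^{-1/\alpha}$, for all $n\ge1$. For $t\ge1$, the terms of $M_j(t)$ with $n\ge t^\alpha$ sum to order $t^{\alpha-1}$, and each other term is at most $1/t$. So $M_j(t)\asymp t^{\alpha-1}$, and for $\ell\ge1$,
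\[
H(P,\ell)\asymp H_1(P,\ell)\asymp \frac{\ell}{\Delta}+\Bigl(\frac{\ell}{\Delta^2}\Bigr)^{1/(2-\alpha)} .
\]
At fixed $\delta\le0.1$, the optimal sample complexity is thus $\Delta^{-2/(2-\alpha)}$, up to constants and an iterated logarithm. No rounding is needed. Without identities it is at least of order $\Delta^{-2}$, by Remark~\ref{rem:both}.

\emph{Best-arm identification.} Suppose the goal is to find the box with the largest share of community~1. Let box 1 be the unique best, and let $\Delta_h$ be the gap of box $h$. Since $q\ge e^{-D_\infty(p,q)}p$, the max-divergence dominates total variation. Hence $t_h=L/\Delta_h$ for $h\neq 1$, together with $t_1=\max_{h\ne1}t_h$, is feasible for $D_\infty$. On fixed populations, Theorem~\ref{thm:boxes} gives
\[
\limsup_{\delta\downarrow0}\frac{\eE[\tau]}{\log(1/\delta)}\le\frac2{1-\varepsilon}\sum_{h\ne1}\frac1{\Delta_h}.
\]
Inverse gaps replace the usual inverse squared gaps.

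\emph{Unit weights.} With $N$ equal weights, $D_t$ depends on $t$ and $N$ only through $t/N$. So $T^*$ has the identityless constant when $N/L\to\infty$, and the max-divergence constant when $N/L\to0$. This agrees with the fading gain observed in \cite{pai}. Our upper bounds apply to their model as it stands. Our lower bounds concern algorithms that are correct on all weighted populations, which is why their integer correction ($d_1-d_2+1$ in place of $d_1-d_2$) does not appear.

\section{Concluding remarks}

With visible weights, identity information has two effects. At high confidence it moves the rate of learning from relative entropy towards max-divergence. In close races it replaces variance by missing mass. Two questions remain open: the exact constant when the margin and $\delta$ vanish together, and the best performance of an algorithm tailored to a family that violates \eqref{eq:cond}.

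\appendix
\section{Identification at high confidence}\label{app:high}

\subsection*{Properties of the divergence}

Let $m(x)=x\psi'(x)=x/u(x)=\frac x2+\frac x2\coth\frac x2$. This is the mean of a $\Poi(x)$ variable conditioned to be positive. It is increasing and convex, and $x/2\le m(x)-1\le x$.

The derivative of $\log(u(\lambda)/u(r\lambda))$ in $\lambda$ is $\frac1\lambda\bigl(\frac{\lambda}{e^\lambda-1}-\frac{r\lambda}{e^{r\lambda}-1}\bigr)$, which has the sign of $r-1$. So $u(\lambda)/u(r\lambda)$ moves monotonically from $1/r$ to $1$. Consequently $g$ extends continuously to $[0,\infty]\times(0,\infty)$, and it increases in $\lambda$ from $\log a$ to $a-1$.

Given $P,t,y$, write $\lambda_i=t\pi_i$, $u_i=u(\lambda_i)$ and $x_i=sy_{c_i}\lambda_i$. The derivative in $\log s$ of the expression minimised in \eqref{eq:D} is $t^{-1}\sum_iu_im(x_i)-1$. It is strictly increasing, and $\sum_iu_im(\lambda_i)=t$. Hence the minimiser is unique, lies in $[1/\max y,1/\min y]$, and satisfies
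\begin{equation}\label{eq:saddle}
\sum_iu_im(x_i)=t .
\end{equation}
From now on $s$ is this minimiser, and $\nu_i=u_i/u(x_i)$. If $\max y/\min y\le R$, then $x_i/\lambda_i$ and $\nu_i$ lie in $[1/R,R]$.

Call a function $\Gamma$ \emph{regular} if it is coordinatewise nondecreasing, $\Gamma(cy)=\Gamma(y)+\log c$, and $\Gamma(y)\ge\sum_jp_j\log y_j$. The first two properties make $\Gamma$ $1$-Lipschitz in $(\log y_j)$ for the maximum norm. Each $\Gamma_t$ is regular, as are $\Gamma_0(y)=\sum_jp_j\log y_j$ and $\Gamma_\infty(y)=\log\ip py$.

\begin{alemma}\label{lem:trunc}
For $B>0$ and $\epsilon\in(0,1)$ there is $R$, depending only on $B$, $\epsilon$ and a lower bound on $\min p$, with the following property. For every regular $\Gamma$ and every $q\in\cS$, the value $D(q)=\sup_y\{\Gamma(y)-\log\ip qy\}$ satisfies
\[
\max_{y\in[1,R]^K}\{\Gamma(y)-\log\ip qy\}\ge (D(q)\wedge B)-\epsilon .
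\]
In particular, if two regular functions differ by at most $\epsilon$ on $[1,R]^K$, their values of $D(q)\wedge B$ differ by at most $2\epsilon$.
\end{alemma}

\begin{proof}
Choose $R_0$ with $(\min p)\log R_0\ge B+\log2$, and let $R=1+R_0/\epsilon$. If some $q_j\le1/R_0$, take $y_j=R_0$ and all other coordinates equal to $1$. This gives a value of at least $B$. Otherwise, every $y$ with $\ip qy=1$ has $\max y\le R_0$. Replacing it by $\one+y/\epsilon\in[1,R]^K$ lowers the objective by at most $\log(1+\epsilon)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:interp}]
Monotonicity follows from that of $g$. By continuity of $g$ and dominated convergence, the sum in \eqref{eq:D} converges uniformly over $y\in[1,R]^K$ and $s\in[1/R,1]$ as $t\to0$ or $t\to\infty$. So $\Gamma_t$ tends uniformly on $[1,R]^K$ to $\Gamma_0$ or $\Gamma_\infty$, whose divergences are $\KL$ and $D_\infty$. By Lemma~\ref{lem:trunc}, $D_t\wedge B$ converges uniformly in $q$ for every $B$.
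\end{proof}

We now treat $J\ge1$ boxes together. By separation and Pinsker's inequality, $\kappa=\inf_{q\in\Alt}\sum_h\KL(p^h,q^h)$ is positive, so $t_h=L/\kappa$ is feasible. Testing \eqref{eq:feas} against one fixed $q\in\Alt$ gives $T^*\ge L/\max_hD_\infty(p^h,q^h)$. Thus $T^*\asymp L$, uniformly over populations with the given shares.

Consider two families of nonnegative divergences $D^h_t,\tilde D^h_t$, nondecreasing in $t$ and depending on $\delta$. Call them \emph{close} if, for all constants $B,c,C>0$, the difference $D^h_t\wedge B-\tilde D^h_t\wedge B$ tends to zero uniformly over $q$ and $cL\le t\le CL$.

\begin{alemma}\label{lem:stable}
Let $D,\tilde D$ be close, let $\eta>0$, and let $(t_h)=O(L)$ be feasible for $D$. Then $t'_h=(1+\eta)t_h+\eta L$ is feasible for $\tilde D$ for small $\delta$. Hence the two characteristic times differ by $o(L)$ whenever one of them is $O(L)$.
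\end{alemma}

\begin{proof}
Fix $q\in\Alt$. If some $\tilde D^h_{t'_h}(q^h)\ge1/\eta$, that box alone contributes $L$. Otherwise, closeness with $B=1+1/\eta$ gives, uniformly in $q$,
\[
\sum_ht_h'\tilde D^h_{t_h'}(q^h)\ge\sum_ht_h'D^h_{t_h'}(q^h)-o(L)\ge(1+\eta)L-o(L).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
For fixed $P$, the bound $1+\log d\le d$ gives $\Phi_L\le\sum_i\min(L\pi_i,1)=o(L)$.

In general, put $\gamma=L^{-1/2}$. Round each $\log w_i$ down to a multiple of $\gamma$, then rescale each community to restore its total weight. Each weight changes by a factor in $[e^{-\gamma},e^\gamma]$. Classes with $\pi_k\le L^{-2}$ contribute at most $1$ to $\Phi_L$. There are at most $K(1+2\gamma^{-1}\log L)$ other classes, each with $d_k\le L^2$. So $\Phi_L=O(\sqrt L\log^2L)$. The same count covers equal weights.

Since $g$ is uniformly continuous on $[0,\infty]\times[1/R,R]$, rounding changes $\Gamma_t$ by $o(1)$, uniformly over $t$ and $y\in[1,R]^K$. Lemmas~\ref{lem:trunc} and~\ref{lem:stable} complete the proof.
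\end{proof}

\subsection*{The lower bound}

The \emph{record} $\sigma$ of a sample lists the class of each draw and the pattern of repeats. The next lemma uses a Poisson prior on class sizes, a classical device in search models (see \cite{ferguson}).

\begin{alemma}\label{lem:change}
Let $q\in\cS$, $\epsilon\in(0,1)$ and $t\ge1$. Let $\sigma$ be the record of the first $\xi$ samples, where $\xi\sim\Poi(t)$ is independent of the samples. There are a sub-probability measure $\Pi$ on populations with shares $q$, and a function $\mathcal L\ge0$, such that $\mathcal L(\sigma)\pP_P(\sigma)\le\int\pP_{P'}(\sigma)\,\Pi(dP')$ and
\[
\pP_P\bigl(\log\mathcal L<-t(D_t(P,q)+\epsilon)\bigr)\le C(1+\Phi_t(P))/t .
\]
The constant $C$ depends only on $\epsilon$ and a lower bound on $\min q$.
\end{alemma}

\begin{proof}
Choose units in which $W=1$, and put $\theta=\epsilon/7$. We may assume that $t$ is large.

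\emph{Step 1: the best bet.} Let $y$ maximise $\Gamma_t$ subject to $y\ge\theta\one$ and $\ip qy=1$. Then $\Gamma_t(y)\le D_t(P,q)$. Also $s$, $x_i/\lambda_i$ and $\nu_i$ lie in $[1/R,R]$, where $R=1/(\theta\min q)$. Since $s$ is unique, Danskin's theorem gives
\[
\partial_j\Gamma_t(y)=s\rho_j,\qquad \rho_j=\sum_{i:c_i=j}\pi_i\nu_i .
\]
By \eqref{eq:saddle}, $\ip{\nabla\Gamma_t(y)}y=1$. Let $\mathbf e_j$ be the $j$th unit vector. The derivative towards the admissible point $\theta\one+(1-\theta)\mathbf e_j/q_j$ is nonpositive, so $(1-\theta)s\rho_j\le q_j$. With $W'=(1+3\theta)/s$, it follows that
\begin{equation}\label{eq:slack}
W'q_j-\rho_j\ge\theta q_j/s .
\end{equation}

\emph{Step 2: the alternative populations.} Give class $k$ a size $d'_k\sim\Poi(d_k\nu_k)$, independently over $k$. Let $G(d')$ be the event that each community $j$ then has weight below $W'q_j$. On this event, add one individual to each community to bring its weight to exactly $W'q_j$. Discard the other outcomes. This defines $\Pi$.

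Let $n_k$ be the number of distinct members of class $k$ in $\sigma$, and write $(d)_n=d(d-1)\cdots(d-n+1)$. Given its length $\xi$, a record has probability $\prod_k(d_k)_{n_k}\prod_{l\le\xi}(w_{i_l}/W)$. The added individuals can only increase the number of ways to realise it. We may therefore take
\[
\mathcal L=W'^{-\xi}\,\frac{\eE\bigl[\one_{G(d')}\prod_k(d_k')_{n_k}\bigr]}{\prod_k(d_k)_{n_k}},
\]
where the expectation is over $d'$. For $d'\sim\Poi(\mu)$ we have $\eE[(d')_nf(d')]=\mu^n\eE f(n+d')$. Apply this, and then tilt to independent variables $U_k\sim\Poi(d_k\nu_ke^{-x_k})$. Since $\nu_ku(x_k)=u_k$, the numerator equals
\[
\prod_k(d_k\nu_k)^{n_k}\ e^{-\sum_kd_ku_k}\ \eE_U\bigl[\one_{G(n+U)}\,e^{\sum_kx_kU_k}\bigr].
\]
All these series converge almost surely because $\sum_i\lambda_i=t$.

\emph{Step 3: the size of $\mathcal L$.} Under $P$, individuals belong to the seen set $A$ independently, with probabilities $u_i$. In community $j$, the weights carried by $n$ and by $U$ have means that sum to $\rho_j$. Their variances are at most $\sum_i\pi_i^2e^{-\lambda_i}\le1/t$ and $\sum_i\pi_i^2\nu_ie^{-x_i}\le R^2/t$. Also, $\sum_kx_kU_k$ has variance at most $R^2t$. By \eqref{eq:slack} and Chebyshev's inequality, outside a set of records of probability $O(1/t)$ the last expectation is at least $\frac12\exp(\sum_ix_i\nu_ie^{-x_i}-\theta t)$. On those records, $\log\mathcal L\ge V-\Xi-\theta t-\log2$, where
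\begin{align*}
V&=-\xi\log W'+\sum_{i\in A}\log\nu_i-\sum_{i\notin A}\lambda_i+\sum_ix_i\nu_ie^{-x_i},\\
\Xi&=\sum_k\Bigl[\log\frac{(d_k)_{n_k}}{d_k^{n_k}}-(d_k-n_k)\lambda_k+d_ku_k\Bigr]=\sum_k\log\frac{\Bin(d_k,u_k)(n_k)}{\Poi(d_ku_k)(n_k)} .
\end{align*}
Since $\psi(x_i)-\psi(\lambda_i)=x_i-\lambda_i-\log\nu_i$,
\[
u_i\log\nu_i-\lambda_ie^{-\lambda_i}+x_i\nu_ie^{-x_i}=-u_i[\psi(x_i)-\psi(\lambda_i)]+u_im(x_i)-\lambda_i .
\]
Summing and using \eqref{eq:saddle} gives $\eE V=-t[\Gamma_t(y)+\log(sW')]\ge-t[D_t(P,q)+3\theta]$. Moreover,
\[
\operatorname{Var}V\le2t\log^2W'+2\sum_i\lambda_ie^{-\lambda_i}(\log R+\lambda_i)^2=O(t).
\]
So $V\ge\eE V-\theta t$ except with probability $O(1/t)$.

It remains to bound $\Xi$. By data processing, the relative entropy of $\Bin(d,u)$ with respect to $\Poi(du)$ is at most $d[u+(1-u)\log(1-u)]\le du^2$. It is also at most $1+\log d$, because
\[
\frac{\Bin(d,u)(n)}{\Poi(du)(n)}=\frac{\Poi(d-du)(d-n)}{\Poi(d)(d)}\le e\sqrt d .
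\]
Hence $\eE\Xi\le\Phi_t$. Also $\eE\Xi^-\le\eE e^{-\Xi}\le1$. Markov's inequality gives $\pP(\Xi>\theta t)\le(1+\Phi_t)/(\theta t)$. The losses add up to $6\theta t+\log2\le\epsilon t$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:lower} and~\ref{thm:boxes}(b)]
Fix $\eta\in(0,1/3)$ and put $b=\eta T^*/J$. Consider allocations whose entries are positive multiples of $b$ and whose sum is at most $(1-\eta)T^*$. Their number is bounded. For each of them, $(t_h/(1-\eta/2))$ is infeasible. By monotonicity of $D_t$, some $q\in\Alt$ has
\[
\sum_ht_hD_{t_h}(P^h,q^h)\le(1-\eta/2)L .
\]
Then $\KL(p^h,q^h)\le L/b=O(1)$, so the coordinates of $q$ are bounded away from zero. Also $\Phi_{t_h}\le\max\{1,(t_h/L)^2\}\Phi_L=o(L)$.

Apply Lemma~\ref{lem:change} independently in each box, with a constant $\epsilon$ such that $\epsilon T^*\le\eta L/4$. Let $E$ be the event that the algorithm stops with the answer that is correct for $p$, using at most $\xi_h$ samples from each box $h$. It is determined by the records and the algorithm's own randomness. Under shares $q$ it has probability at most $\delta$. Therefore
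\[
\delta\ge\eE_P\Bigl[\one_E\prod_h\mathcal L^h\Bigr]\ge e^{-(1-\eta/4)L}\bigl(\pP_P(E)-o(1)\bigr),
\]
and $\pP_P(E)\to0$.

We have $\xi_h\ge t_h-b$ with probability tending to one. Any counts $(N_h)$ with sum at most $(1-3\eta)T^*$ satisfy $N_h\le t_h-b$ for one of our allocations. A union bound gives $\pP_P(\tau\le(1-3\eta)T^*)\le\delta+o(1)$. Let $\eta\downarrow0$.
\end{proof}

\subsection*{Correctness}

\begin{proof}[Proof of Lemma~\ref{lem:rb}]
Let $C(y)$ be the coefficient of $z^t$ in $\prod_{i\in A_t}(e^{zy_{c_i}w_i}-1)$. The sum of $\prod_ny_{c_{i_n}}w_{i_n}$ over sequences of length $t$ with range $A_t$ is $t!\,C(y)$. Thus $R_t(y)=C(y)/C(\one)$. It suffices to show that
\[
-1-\log(t+1)\le\log C(y)-\Lambda_t(y)\le0 .
\]
If $|A_t|=t$, the middle term is zero, as the infimum is approached when $z\downarrow0$.

Otherwise the infimum is attained at a $z$ with $\sum_{i\in A_t}m(zy_{c_i}w_i)=t$. Then $C(y)e^{-\Lambda_t(y)}=\pP(\chi=t)$, where $\chi$ is a sum of independent Poisson variables conditioned to be positive, and $\eE\chi=t$. Convolution preserves log-concavity, so $\chi$ has a log-concave mass function. By Jensen's inequality, $-\log\pP(\chi=t)$ is at most the entropy of $\chi$. This is at most the entropy of the geometric law on $\{0,1,\dots\}$ with mean $t$, which is below $1+\log(t+1)$.
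\end{proof}

\begin{proof}[Proof of correctness in Theorems~\ref{thm:upper} and~\ref{thm:boxes}]
Since $\Lambda_t(cy)=\Lambda_t(y)+t\log c$, the supremum in $Z_t(p)$ may be restricted to $\ip py=1$. Round each $p_jy_j$ up to a multiple of $1/(Kt)$. This does not decrease $\Lambda_t$. It produces one of at most $(Kt)^K$ vectors, each with $\eE R_t(y)\le(1+1/t)^t\le e$. By Lemma~\ref{lem:rb},
\[
\eE e^{Z_t(p)}\le e^2(t+1)(Kt)^K\le\frac{e^{\beta(t)}}{t(t+1)} .
\]
Hence $\sup_te^{Z_t(p)-\beta(t)}$ has mean at most $1$. The sample streams of the boxes are independent, so the product of these suprema also has mean at most $1$. A wrong output forces this product above $1/\delta$. Markov's inequality finishes the proof.
\end{proof}

\subsection*{The upper bound}

\begin{alemma}\label{lem:conc}
For $p\in\cS$ and $B,\epsilon>0$ there is $C$ such that, for all populations with shares $p$ and all integers $t\ge1$,
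\[
\pP\bigl(Z_t(q)\ge t(D_t(P,q)\wedge B)-\epsilon t\ \text{ for all }q\in\cS\bigr)\ge1-Ct^{-4}.
\]
\end{alemma}

\begin{proof}
Both $\Gamma_t$ and $\Lambda_t/t$ are $1$-Lipschitz in $\log y$. By Lemma~\ref{lem:trunc} and a finite net, it suffices to fix $y\in[1,R]^K$ and show that $\Lambda_t(y)-\Lambda_t(\one)\ge t\Gamma_t(y)-o(t)$ with probability $1-O(t^{-4})$, uniformly in $P$.

Take $z=t/W$ in $\Lambda_t(\one)$, and write $z=se^vt/W$ in $\Lambda_t(y)$. With $A=A_t$, this gives $\Lambda_t(y)-\Lambda_t(\one)\ge X+\inf_vf(v)$, where
\[
X=\sum_{i\in A}[\psi(x_i)-\psi(\lambda_i)]-t\log s,\qquad f(v)=\sum_{i\in A}[\psi(e^vx_i)-\psi(x_i)]-tv .
\]
Let $r=t-|A|$ and $\mu=\sum_{i\in A}(m(x_i)-1)$. Then $f'(v)=\sum_{i\in A}(m(e^vx_i)-1)-r$. By convexity of $m$, this is at least $\mu e^v-r$ for $v\ge0$, and at most $\mu e^v-r$ for $v\le0$. Hence $f(v)\ge\mu(e^v-1)-rv$, and
\begin{equation}\label{eq:f}
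\inf_vf(v)\ge r-\mu-r\log(r/\mu)\ge-|r-\mu|\max\{1,\log(r/\mu)\}.
\end{equation}

Suppose first that the sample size is $\xi\sim\Poi(t)$, so that the events $\{i\in A\}$ are independent. Then $X$ has mean $t\Gamma_t(y)$, and $\sum_{i\in A}m(x_i)$ has mean $t$ by \eqref{eq:saddle}. After centring, each has the form $\sum_ib_i(\one\{i\in A\}-u_i)$ with $|b_i|\le R(1+\lambda_i)$. For $|\theta|\le1/(2R)$, the logarithm of its moment generating function is at most
\[
\frac{\theta^2}2\sum_ib_i^2u_i(1-u_i)e^{|\theta b_i|}\le\frac{\theta^2R^2}{2}\sum_i\lambda_i(1+\lambda_i)^2e^{(1-\lambda_i)/2}=O(\theta^2t).
\]
So each is within $t^{2/3}$ of its mean, except with probability $2e^{-ct^{1/3}}$. Also,
\[
\eE\bigl[\xi-|A|\,\big|\, A\bigr]=\sum_{i\in A}(m(\lambda_i)-1)\le2R\mu ,
\]
so $\xi-|A|\le t^5\mu$ except with probability $2Rt^{-5}$.

Now condition on $\xi=t$, which has probability at least $1/(e\sqrt t)$. With probability $1-O(t^{-4})$ we have $X\ge t\Gamma_t(y)-t^{2/3}$, $|r-\mu|\le t^{2/3}$ and $r\le t^5\mu$. By \eqref{eq:f}, the total loss is $O(t^{2/3}\log t)$.
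\end{proof}

\begin{proof}[Proof of the bounds in Theorems~\ref{thm:upper} and~\ref{thm:boxes}(a)]
Take any family of populations with the given shares, and fix $\eta,c>0$. Let $(t_h)$ be feasible. Suppose that at a time $t\ge cL$ the counts are deterministic and satisfy $N_h\ge\max\{(1+\eta)t_h,ct\}$. For a large enough constant $B$, every $q\in\Alt$ has
\[
\sum_hN_h\bigl(D_{N_h}(P^h,q^h)\wedge B\bigr)\ge\max\{(1+\eta)L,\ c\kappa t\}\ge L+\frac{\eta c\kappa}{1+\eta}\,t .
\]
Indeed, a truncated term alone contributes $ctB$. If no term is truncated, use feasibility and $D_t\ge\KL$. The threshold is $L+O(\log t)$. So Lemma~\ref{lem:conc} shows that, for small $\delta$, the stopping condition fails at time $t$ with probability $O(t^{-4})$.

For RB-ID, this applies to all $t>(1+\eta)T^*$. Summing gives $\eE[\tau]\le(1+\eta)T^*+O(1)$, which proves Theorem~\ref{thm:upper}.

For RB-ID$(\varepsilon)$, we first show that $\hat D$ and $D$ are close in probability. By Lemma~\ref{lem:trunc}, it suffices to compare the pilot average with the sum in \eqref{eq:D}, uniformly over $t\le CL$ and $sy\in[1/R,R]^K$. Suppose first that $\zeta$ is replaced by $1/W$. Since $g$ is bounded and monotone in $\lambda$, convergence follows from the distribution-free Glivenko--Cantelli bound for the weights in each community.

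To restore $\zeta$, note that $\eE[\zeta W]=1$. For individuals with $\pi_i\le L^{-9/8}$, both $t\pi_i$ and $t\zeta w_i$ therefore tend to zero in probability, uniformly. If the other individuals have total probability at most $L^{-1/4}$, they form a vanishing fraction of the pilot. If not, $n\pi(A_n)$ has mean at least $L^{1/2}u(L^{-3/8})\to\infty$. Its variance is at most its mean, since the events $\{i\in A_n\}$ are negatively correlated and $n\pi_i(1-\pi_i)^n\le1$. As $Q\sim\Bin(n,\pi(A_n))$ given $A_n$, we get $\zeta W\to1$ in probability. In both cases, uniform continuity of $g$ gives closeness.

By separation, Stage~2 selects the correct answer with probability tending to one. Apply Lemma~\ref{lem:stable} in both directions. With probability tending to one, $\sum_h\hat t_h\le(1+\eta)T^*$, and $t_h=(1+\eta)\hat t_h+\eta L$ is feasible.

Given the pilot, the counts in Stage~3 are deterministic. They satisfy $N_h\ge\omega_ht-J$, since the deficits $\omega_ht-N_h$ sum to zero and are each at least $-1$. If $\eta$ is small enough, then on the event above the first paragraph applies to all $t\ge(1+\eta)^3T^*/(1-\varepsilon)$. For every other pilot outcome it applies with $t_h=L/\kappa$ from some time $O(L)$ on, because $\omega_h\ge\varepsilon/J$. The pilot costs $o(L)$. Hence $\eE[\tau]\le(1+\eta)^3T^*/(1-\varepsilon)+o(L)$. Let $\eta\downarrow0$.
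\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fixed} and Theorem~\ref{thm:boxes}(c)]
For fixed populations, the proof of Lemma~\ref{lem:interp} shows that $D_t$ and $D_\infty$ are close. Lemma~\ref{lem:stable} gives the limit of $T^*/L$. The first part of the corollary then follows from Theorems~\ref{thm:lower} and~\ref{thm:upper} and Lemma~\ref{lem:round}.

For the mode, let $q_b\ge q_1$ and $D=D_\infty(p,q)$. Then $q_j\ge e^{-D}p_j$ for all $j$, and $q_b\ge e^{-D}p_1$. Summing gives $e^D\ge1+p_1-p_b\ge1+p_1-p_2$. Equality is approached by $q\propto p+r\mathbf e_2$ as $r\downarrow p_1-p_2$.
\end{proof}

\section{Mode estimation at moderate confidence}\label{app:mode}

\begin{proof}[Proof of Theorem~\ref{thm:modelower}]
Assume $\eE[\tau]<\infty$ and choose units with $W=1$. The algorithm outputs $1$ with probability at most $\delta$ whenever community~1 is not the unique largest, even if there are ties or empty communities. To see this, add individuals of vanishing weight so that all communities are nonempty and another community is the unique mode. The law of the first $n$ observations converges for each $n$.

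In every population below, sample each individual at the points of a Poisson process whose rate is its weight. The successive samples then have the required law. Let $E_t$ be the event that the algorithm has output $1$ by clock time $t$. By Markov's inequality, $\pP_P(E_t)\ge0.9-\eE[\tau]/t$. Fix $b\ne1$.

\emph{Step 1: a hidden individual.} Add an individual of weight $\Delta_b$ to community $b$. It is unseen at time $t'=10\eE[\tau]$ with probability $e^{-t'\Delta_b}$. So $\delta\ge0.8e^{-t'\Delta_b}$, which gives $t'\Delta_b\ge0.9L$. From now on let
\[
t=100\eE[\tau],\qquad G=t\Delta_b\ge9L\ge20,\qquad \lambda_i=t\pi_i,\qquad V_j=tM_j(2t).
\]
Then $\pP_P(E_t)\ge0.89$. We will use the following consequence of data processing. If an event has probability at least $3/4$ under one law and at most $\delta$ under another, their relative entropy is at least $\frac34L-\log2\ge L/3$.

\emph{Step 2: thinning the winner.} We claim that $V_1\le16G^2/L$. This is clear if $V_1\le8G$. Otherwise put $\theta=2G/V_1\le1/4$, and for $i$ in community~1 let $r_i=\theta\max(1,\lambda_i)e^{-2\lambda_i}\le\theta e^{-\lambda_i}$.

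Compare two joint laws of marks and samples up to time $t$. Under the first, sample from $P$, and then mark each unseen $i$ with probability $r_ie^{\lambda_i}$. Under the second, mark each $i$ with probability $r_i$, delete the marked individuals, and sample from the rest. Under both laws the marks are independent with probabilities $r_i$.

The sum of $\min(\lambda_i,1)$ over marked individuals has mean $2G$ and variance at most $2G$. It is therefore at least $G$ with probability at least $0.9$, and then the marked weight is at least $\Delta_b$. The intersection of this event with $E_t$ has probability at least $3/4$ under the first law, and at most $\delta$ under the second. Using $kl(x,z)\le(x-z)^2/(z(1-z))$ and $u_i\le\min(\lambda_i,1)$,
\[
\frac L3\le\sum_i(1-r_i)\,kl\Bigl(\frac{u_i}{1-r_i},u_i\Bigr)\le\sum_i\frac{u_ir_i^2e^{\lambda_i}}{1-r_i}\le\frac43\theta\sum_iu_ir_i\le\frac{16G^2}{3V_1}.
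\]
This proves the claim.

\emph{Step 3: enlarging the rival.} Suppose $P$ is dyadic, and now put $\theta=2G/V_b$. Allow class $k$ of community $b$ up to $\lfloor\theta d_ke^{-\lambda_k}\rfloor$ new members. Since $P$ is dyadic, $\sum_k\lambda_ke^{-\lambda_k}\le\sum_k\min(\lambda_k,1/\lambda_k)\le4$. Since $\lfloor x\rfloor\ge e^{-\lambda_k}(x-1)$ for $x\ge0$,
\[
\sum_k\lambda_k\lfloor\theta d_ke^{-\lambda_k}\rfloor\ge\theta V_b-4>G .
\]
Add allowed members one at a time until their values of $\lambda$ sum to at least $G$. Then community~1 is no longer the unique largest. If class $k$ receives $a_k$ members, then $\sum_ka_ku_k\le G+1$.

Given the numbers $n_k$ of seen members, the record has the same law in both populations. For $n\sim\Bin(d,u)$, Jensen's inequality gives
\[
\eE\log\frac{\Bin(d,u)(n)}{\Bin(d+a,u)(n)}=\sum_{j=1}^a\eE\log\frac{d-n+j}{(d+j)(1-u)}\le\sum_{j=1}^a\frac{ju}{d(1-u)}\le\frac{a^2u}{d(1-u)} .
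\]
Hence $L/3\le\theta\sum_ka_ku_k\le3G^2/V_b$, that is, $V_b\le9G^2/L$.

\emph{Conclusion.} The three steps give $V_1+V_b+G\le26G^2/L$. Equivalently,
\[
26t\Delta_b^2\ge L\bigl(M_1(2t)+M_b(2t)+\Delta_b\bigr).
\]
The missing mass is decreasing, so $H(P,L)\le26t$. Omitting Step~3 gives $H_1(P,L)\le26t$ for every $P$.

Finally, round all weights down to powers of two, and rescale each community to restore its total. The result $P'$ is dyadic, and each weight has changed by a factor of at most two. So $M'_j(t)\ge\frac12M_j(2t)$, and \eqref{eq:H} gives $H(P,\ell)\le2H(P',\ell)$. The reverse bound is symmetric.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:modeupper}]
For $a\ne1$, each product in $Y_{a,1}(k)$ has mean at most $1$. By Markov's inequality, the error probability is at most $\delta\sum_{k\ge0}(k+1)/(k+2)^3\le\delta$.

Let $\ell=L+\log K+\log\log(e/\Delta)$ and $H=H(P,\ell)$, so that $\ell/\Delta\le H\le2\ell/\Delta^2$. Take $n=2^k=zH$ with $z\ge24$. Fix $b\ne1$, and put
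\[
v=M_1(n/2)+M_b(n/2)+\Delta_b\le H\Delta_b^2/\ell .
\]
Let $U$ be the total probability of the members of communities $1$ and $b$ outside $A_n$. We bound it by an exponential moment, as in \cite{mo}. A set of total probability $x$ is unseen with probability at most $e^{-nx}$. Expanding the product over individuals in these two communities gives
\[
\eE e^{nU/2}\le\prod_i\bigl(1+e^{-n\pi_i}(e^{n\pi_i/2}-1)\bigr)\le e^{n(v-\Delta_b)/2}.
\]
So $\pP(U>v)\le e^{-n\Delta_b/2}\le e^{-z\ell/2}$.

Suppose $U\le v$. For $t>n$, the conditional mean of $|X_t^{1,b}|$ is at most
\[
U+|S_1(t-1)-S_b(t-1)|/W\le\Delta_b+2U\le3v .
\]
The same bound holds for its conditional second moment. Choose $\eta=2^{-j}$ in $(\Delta_b/(24v),\Delta_b/(12v)]$. Then $1\le j\le k$, because $\Delta_b\le v$ and $24v\le n\Delta_b$. Since $1/(1+x)\le1-x+2x^2$ for $x\ge-1/2$,
\[
\eE\bigl[(1+\eta X_t^{1,b})^{-1}\,\big|\,\text{past}\bigr]\le1-\eta\Delta_b+6\eta^2v\le1-\frac{\Delta_b^2}{48v}.
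\]
Apply Markov's inequality to the reciprocal of the product over $n<t\le 2n$, and sum over $b$. This gives
\[
\pP(\tau>2n)\le2K^2(k+2)^3\delta^{-1}e^{-z\ell/48}.
\]
Here $k+2=\log_2(4zH)=O(z\ell\log(e/\Delta))$, so the right side is $O(z^3\ell^3e^{3\ell-z\ell/48})$. As $\ell\ge1$, it is at most $e^{-z/100}$ once $z$ exceeds an absolute constant. Summing over the doubling values of $n$ gives $\eE[\tau]\le CH$.
\end{proof}

\end{document}
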